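# A Threshold at Order Four for Projection-free Online Learning over Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature of the decision set is known to help online learners that access the set through linear optimization. We determine how much it helps. Consider sets that are uniformly convex of order $q>2$ in the Euclidean norm, with a fixed known modulus and fixed known inner and outer balls. For $T$ rounds of Lipschitz convex losses and $N$ oracle calls in total, we give a deterministic algorithm with dimension-free regret $O(\sqrt T+TN^{-(q+2)/(4q-4)})$. For strongly convex losses, its regret is $O(\log T+TN^{-(q+2)/(3q-2)})$. We prove matching lower bounds for all randomized learners in high dimension, provided that the curvature constants and the inner radius lie below explicit thresholds. For strongly convex sets ($q=2$), the same results hold with an extra factor $\log N$ on the second term of the upper bounds. Hence, on these classes, one call per round gives $O(\sqrt T)$ regret for convex losses if and only if $q\le4$. For $q<4$, $o(T)$ calls already attain the optimal leading constant of projection-based learning.

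## Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal K$ in each round $t$ and then observes a convex loss $f_t$. Its performance is measured by the regret

$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

With projections, the regret is $O(\sqrt T)$ for convex losses (Zinkevich 2003) and $O(\log T)$ for strongly convex losses (Hazan, Agarwal, and Kale 2007). Projection-free methods use a linear optimization oracle instead. On general sets, one call per round gives $O(T^{3/4})$ regret (Hazan and Kale 2012), and dimension-free $O(\sqrt T)$ regret takes $\Theta(T^2)$ calls (Aggarwal 2026).

Wan and Zhang (2021) showed that curvature changes this picture. On strongly convex sets they obtained $O(T^{2/3})$ regret for convex losses and $O(\sqrt T)$ for strongly convex losses. Mhammedi (2022) improved the former to $\widetilde O(\sqrt T)$. These results raise two questions. How much curvature is needed for linear optimization to replace projection at no cost in regret? And how many calls does a given amount of curvature save?

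We answer both on the scale of uniform convexity, whose order $q$ equals $2$ for strongly convex sets and grows as the boundary is allowed to flatten. Table 1 lists the rates. They concern Lipschitz losses, fixed known geometric constants, and the worst case over dimensions. The lower bounds need the constants to be below the thresholds in Theorem 3. For convex losses there are three regimes.

- For $q<4$, a sublinear number of calls gives regret $(1+o(1))\sqrt T$ in normalized units. Exact projections cannot improve this.
- For $q=4$, order $T$ calls are necessary and sufficient for $O(\sqrt T)$ regret.
- For $q>4$, the best regret with one call per round is $\Theta(T^{(3q-6)/(4q-4)})$.

| Source | Losses | Set | Calls | Regret |
|---|---|---|---|---|
| Aggarwal (2026) | convex | any | $N$ | $\Theta(\sqrt T+TN^{-1/4})$ |
| Wan and Zhang (2021) | convex | $q=2$ | $T$ | $O(T^{2/3})$ |
| Mhammedi (2022) | convex | $q=2$ | $2T$ | $\widetilde O(\sqrt T)$ |
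| **Theorems 1, 3** | convex | $q>2$ | $N$ | $\Theta(\sqrt T+TN^{-\frac{q+2}{4q-4}})$ |
| Kretzu and Garber (2021); Wan and Zhang (2021) | strongly convex | any | $T$ | $O(T^{2/3})$ |
| Wan and Zhang (2021) | strongly convex | $q=2$ | $T$ | $O(\sqrt T)$ |
| **Theorems 2, 3** | strongly convex | $q>2$ | $N$ | $\Theta(\log T+TN^{-\frac{q+2}{3q-2}})$ |

Table 1: Dimension-free regret. Our rows extend to $q=2$ with a factor $\log N$ on the second term of the upper bounds.

Our learner does not average oracle answers. It stays slightly inside $\mathcal K$ and takes unconstrained gradient steps, using the oracle only to refresh a dual variable. Near the boundary, it converts curvature of the set into curvature of the losses. This permits shorter steps and therefore rarer refreshes.

## Related Work

For general sets, the $T^{3/4}$ rate was shown to be optimal by Sinha (2026), Weibel et al. (2026) and Aggarwal (2026). The last work treats every total budget. On curved sets, follow-the-leader has fast rates when the cumulative gradient grows linearly (Huang et al. 2016; Molinaro 2020; Kerdreux, d'Aspremont, and Pokutta 2021). We make no such assumption. The closest results without it are those of Wan and Zhang (2021) and Mhammedi (2022). Both take $q=2$ and call the oracle in every round.

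Offline, Garber and Hazan (2015) proved a faster Frank-Wolfe rate on strongly convex sets. Grimmer and Liu (2026) and Pokutta (2026) found the optimal rate for smooth strongly convex objectives, and the latter also covers uniformly convex sets. Like Pokutta, we apply an accelerated method to the dual of a projection problem. We also use the following earlier ideas.

- Online learning is viewed as incremental improvement of a dual objective (Shalev-Shwartz and Singer 2007).
- Artificial quadratic terms control the step size (Bartlett, Hazan, and Rakhlin 2007).
- A barrier keeps iterates feasible and lets expensive computations be reused. Gatmiry and Mhammedi (2023) do this with an explicit self-concordant barrier.
- The work for one update is spread over a block of rounds (Garber and Kretzu 2022; Aggarwal 2026).

Our lower bound is a resisting chain in the style of Nemirovski and Yudin (1983), randomly rotated as in Woodworth and Srebro (2016). The chain is related to the vertex path of Sinha (2026) and to the phase-and-simplex construction of Aggarwal (2026). The new step is to curve it separately at two scales, so that the modulus of the set does not depend on $N$ or $T$.

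## Main Results

We first fix the model, then present the algorithm with its guarantees, and finally state the lower bounds.

### Preliminaries

All norms are Euclidean, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$.

**Definition 1** *Let $q\ge2$ and $\alpha\in(0,1]$. A compact convex set $\mathcal K$ is $(\alpha,q)$-uniformly convex if $\frac{x+u}2+\alpha\|x-u\|^q\,\mathbb B\subseteq\mathcal K$ for all $x,u\in\mathcal K$.*

An $\alpha_K$-strongly convex set in the sense of Wan and Zhang (2021) satisfies this inclusion with $q=2$ and $\alpha=\alpha_K/8$.

**Definition 2** *A function $f$ is $\lambda$-strongly convex on $\mathcal K$ if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal K$.*

**Assumption 1** *The set $\mathcal K$ is $(\alpha,q)$-uniformly convex, and $r\mathbb B\subseteq\mathcal K\subseteq\mathbb B$ for some $r>0$.*

**Assumption 2** *Each $f_t$ is convex and $1$-Lipschitz on $\mathcal K$. The learner receives a subgradient $\nabla f_t(x_t)$ of norm at most $1$.*

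For Lipschitz constant $G$ and outer radius $D$, rescaling multiplies the bounds by $GD$. An inner ball can also be found with two extra calls (compare Pokutta 2026, Lemma 2.3). If $\mathcal K$ has diameter $D$, the answers in two opposite directions are at least $2\alpha D^q$ apart, so Definition 1 gives a ball around their midpoint.

The learner knows $T,N,q,\alpha,r$ and, when relevant, $\lambda$. It must play in $\mathcal K$. An oracle call at $y$ returns $v(y)=\arg\max_{x\in\mathcal K}\langle y,x\rangle$, with $v(0)=0$. The support function $h(y)=\langle y,v(y)\rangle$ is $1$-Lipschitz and satisfies $r\|y\|\le h(y)\le\|y\|$. Definition 1 implies

$$2h(y)-\langle y,x+u\rangle\ge2\alpha\|y\|\|x-u\|^q\qquad(x,u\in\mathcal K).\tag{1}$$

Take $x=v(y)$ and $u=v(y')$, and add $\langle y',u-x\rangle\ge0$. With $\nu=1/(q-1)$, this gives

$$\|v(y)-v(y')\|\le\left(\frac{\|y-y'\|}{2\alpha\|y\|}\right)^{\nu}\qquad(y\ne0).\tag{2}$$

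We write

$$\beta=\frac{q+2}{4q-4},\qquad\beta'=\frac{q+2}{3q-2},\qquad L_N=\begin{cases}1&q>2,\\\log(2N)&q=2.\end{cases}$$

The constants $C,C_0,C_1$ depend only on $q,\alpha,r$. In Theorem 2 they may also depend on $\lambda$.

### Algorithm for Convex Losses

The parameters are $\varepsilon,\lambda\in(0,1]$. Set

$$\tau=\frac12+\frac1q,\qquad c=\frac r{200},\qquad b=\frac{1024}{c\lambda},\qquad\rho=\max\{T\varepsilon^{1/\tau},b\}.$$

The depth at which the learner stays inside $\mathcal K$ is governed by

$$\sigma(z)=\max\{\varepsilon(T/z)^\tau,\ b/z\}\qquad(z\ge\rho).$$

This function is convex and decreasing, with $\sigma(\rho)=1$. Since $\tau\in[1/2,1]$,

$$\frac z{z'}\le\frac{\sigma(z')}{\sigma(z)}\le\sqrt{\frac z{z'}}\qquad(\rho\le z\le z').\tag{3}$$

Define $\ell(y)=\rho+h(y)$ and $H(y)=\int_\rho^{\ell(y)}(1-\sigma(z))\,dz$. Then $H$ is convex and differentiable, with

$$\nabla H(y)=\big(1-\sigma(\ell(y))\big)v(y).$$

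The learner maintains a vector $\theta_t$ and an inverse step size $a_t$. They define the dual objective

$$J_t(y)=H(y)+\frac{\|\theta_t-y\|^2}{2a_t}.$$

---
**Algorithm 1** Interior Gradient Descent

1. **Input:** $\varepsilon$, $\lambda$, and $a_1\ge\varepsilon T+b$.
2. **Initialization:** $\theta_1=y_1=w_1=0$ and $t_1=1$.
3. **for** blocks $k=1,2,\dots$, stopping after round $T$, **do**
4. &emsp;Set $A_k=a_{t_k}$, $\ell_k=\ell(w_k)$, $\sigma_k=\sigma(\ell_k)$, $B_k=\lfloor c\sigma_kA_k\rfloor$ and $t_{k+1}=t_k+B_k$.
5. &emsp;**for** $t=t_k,\dots,t_{k+1}-1$ **do**
6. &emsp;&emsp;Set $(\mu_t,m_t)=(\lambda,\,rw_k/\ell_k)$ if $\lambda\ell_k>A_k$, and $(\mu_t,m_t)=(0,0)$ otherwise.
7. &emsp;&emsp;Play $x_t=(\theta_t-y_t)/a_t$ and set $g_t=\nabla f_t(x_t)+m_t$.
8. &emsp;&emsp;Set $\theta_{t+1}=\theta_t-g_t+\mu_tx_t$, $a_{t+1}=a_t+\mu_t$ and $y_{t+1}=y_t$.
9. &emsp;During these rounds, compute $w_{k+1}$ and $h(w_{k+1})$ as described below.
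10. &emsp;Replace $y_{t_{k+1}}$ by $w_{k+1}$ if this decreases $J_{t_{k+1}}$.
---

Within a block, the update is simply $x_{t+1}=x_t-g_t/a_{t+1}$. Line 9 works with a smoother version of $J_{t_k}$,

$$\widetilde J_k(y)=\int_0^{h(y)}\omega_k(z)\,dz+\frac{\|\theta_{t_k}-y\|^2}{2A_k},\qquad\omega_k(z)=\min\left\{1-\sigma(\rho+z),\ \frac{16z}{\ell_k}\right\}.$$

Starting at $w_k$, it runs the fast gradient method of Lemma 6 on $\widetilde J_k$, with the parameters (14), for

$$n_k=\left\lceil C_0+C_0\left(\frac{A_k}{\ell_k\sigma_k^{q-2}}\right)^{2/(q+2)}\right\rceil$$

steps. Including the evaluation of $h(w_{k+1})$, this takes $n_k+1$ calls. Exactly $\lfloor j(n_k+1)/B_k\rfloor$ of them are made by the end of the $j$-th round of the block. Each round and each call needs $O(d)$ further operations.

**Lemma 1** *Suppose that Assumptions 1 and 2 hold, $b\le T$, and $C_0$ is large enough. Then every $x_t$ lies in $\mathcal K$. For every block $k$ and every round $t$ in it,*

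$$c\sigma_kA_k\ge1,\qquad\lambda\ell_k\le1024A_k,\qquad\ell_k\le80T,\qquad h(w_k)-\langle w_k,x_t\rangle\le6\sigma_k\ell_k.$$

*Moreover, the minimizer $y^*_{T+1}$ of $J_{T+1}$ satisfies $\ell(y^*_{T+1})\le5T$.*

**Lemma 2** *Under the conditions of Lemma 1, Algorithm 1 makes at most $N$ calls in total, and at most $\lceil N/T\rceil$ in any round, whenever*

$$N\ge C(\varepsilon^{3q-2}\lambda^{q+2})^{-1/(2q)}+C(\varepsilon^{3q-2}\lambda^q)^{-1/(q+2)}.\tag{4}$$

These lemmas lead to the first regret bound.

**Theorem 1** *Under Assumptions 1 and 2, for all $T,N\ge1$ there is a deterministic learner that makes at most $N$ calls, at most $\lceil N/T\rceil$ per round, and guarantees*

$$R(T)\le\sqrt T+CL_NTN^{-\beta}+CT^{\frac{q-2}{2q-2}}\log(2T).$$

The last term is $o(\sqrt T)$ for every fixed $q$.

### Algorithm for Strongly Convex Losses

For $\lambda$-strongly convex losses, we replace line 6 by $(\mu_t,m_t)=(\lambda,0)$. Lemmas 1 and 2 hold for this version too, and their proofs cover both versions.

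**Theorem 2** *Suppose that Assumptions 1 and 2 hold and the losses are $\lambda$-strongly convex with $\lambda\in(0,1]$. For all $T,N\ge1$ there is a deterministic learner that makes at most $N$ calls, at most $\lceil N/T\rceil$ per round, and guarantees*

$$R(T)\le C\log(2T)+CL_NTN^{-\beta'}.$$

### Lower Bounds

The next theorem allows arbitrary queries at arbitrary times and full observation of past losses.

**Theorem 3** *Let $q\ge2$, $\alpha\le8^{-q}/(4q)$ and $r\le1/10$. There is $c_q>0$ such that the following holds for all $T,N\ge1$ and all sufficiently large $d$. For every randomized learner that plays feasibly and makes at most $N$ calls, there are a set and a fixed loss sequence satisfying Assumptions 1 and 2 of each of the following kinds:*

*(a) the losses are linear, and $\mathbb E R(T)\ge\max\{\sqrt T,\ c_qTN^{-\beta}\}$;*

*(b) the losses are $\frac25$-strongly convex quadratics, and $\mathbb E R(T)\ge c_q\max\{\log(2T),\ TN^{-\beta'}\}$.*

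Taking $N=T$ in the three theorems gives the threshold.

**Corollary 1** *Fix $q,\alpha,r$ as in Theorem 3. With one call per round, the minimax regret for convex losses, in the worst case over dimensions, is*

$$(1+o(1))\sqrt T\ \text{ if }2\le q<4,\qquad\Theta(\sqrt T)\ \text{ if }q=4,\qquad\Theta\big(T^{\frac{3q-6}{4q-4}}\big)\ \text{ if }q>4.$$

*For $\lambda$-strongly convex losses with fixed $\lambda\le2/5$, it is $\Theta(\log T+T^{(2q-4)/(3q-2)})$.*

For $q<4$, the tradeoff of Theorem 1 is out of reach for deterministic learners that play in the span of their oracle answers. To see this, take $\mathcal K=\mathbb B$. The calls split the rounds into at most $N+1$ runs. In each run, use a unit gradient orthogonal to all earlier answers and gradients. The learner's loss is zero, so its regret is at least $T/\sqrt{N+1}$, whereas $\beta>1/2$.

## Theoretical Analysis

We prove the three theorems first, and then Lemmas 1 and 2.

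### Proof of Theorem 1

The following inequality holds for both versions of the algorithm.

**Lemma 3** *Let $W=\int_\rho^{5T}\sigma(z)\,dz$. Under the conditions of Lemma 1, for all $u\in\mathcal K$,*

$$\sum_{t=1}^T\left(\langle g_t,x_t-u\rangle-\frac{\mu_t}2\|x_t-u\|^2\right)\le\frac{a_1}2+W+\sum_{t=1}^T\frac{\|g_t\|^2}{2a_{t+1}}.$$

*Proof.* Since $\theta_{t+1}-y_t=a_{t+1}x_t-g_t$,

$$J_{t+1}(y_t)-J_t(y_t)=\frac{\mu_t}2\|x_t\|^2-\langle g_t,x_t\rangle+\frac{\|g_t\|^2}{2a_{t+1}}.$$

Line 10 never increases the objective, and $J_1(y_1)=0$. Hence the sum of the right-hand sides is at least $\min J_{T+1}$.

At $y=y^*_{T+1}$, Lemma 1 gives $H(y)\ge h(y)-W\ge\langle y,u\rangle-W$. By Young's inequality,

$$\min J_{T+1}\ge\langle\theta_{T+1},u\rangle-\frac{a_{T+1}}2\|u\|^2-W.$$

Substitute $\theta_{T+1}=\sum_t(\mu_tx_t-g_t)$ and $a_{T+1}=a_1+\sum_t\mu_t$, and use $\|u\|\le1$. ∎

Integrating the two terms in the definition of $\sigma$ gives

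$$W\le b\log(5T)+\begin{cases}5\varepsilon T/(1-\tau)&q>2,\\\varepsilon T\log(5/\varepsilon)&q=2.\end{cases}\tag{5}$$

Now choose

$$\varepsilon=\max\{C_1N^{-\beta},\ T^{-q/(2q-2)}\},\qquad\lambda=\alpha r\varepsilon^{(q-2)/q},\qquad a_1=\sqrt T+\varepsilon T+b.$$

Then $b\le CT^{(q-2)/(2q-2)}$. If $\varepsilon>1$ or $b>T$, the learner always plays $0$. Its regret is then at most $T\le\varepsilon T+b$, which suffices. Otherwise it runs Algorithm 1.

With this $\lambda$, the two terms in (4) are constant multiples of $\varepsilon^{-(2q^2-q-2)/q^2}$ and $\varepsilon^{-1/\beta}$. The second dominates, because

$$(4q-4)q^2-(2q^2-q-2)(q+2)=(q-2)^2(2q+1)\ge0.$$

So the call limits hold when $C_1$ is large.

Call a round *active* if $\mu_t=\lambda$. Fix $u\in\mathcal K$ and an active round $t$ in block $k$, and put $\Delta=\|x_t-u\|$. By (1) and Lemma 1,

$$\langle w_k,x_t-u\rangle\ge2\alpha\|w_k\|\Delta^q-12\sigma_k\ell_k.$$

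We have $\|w_k\|/\ell_k\ge1-\rho/\ell_k\ge1-\sigma_k$ by (3). We also have $\alpha\Delta^q\le1$, because $\mathcal K\subseteq\mathbb B$. Together with $\varepsilon^{(q-2)/q}\Delta^2\le\varepsilon+\Delta^q$, these give

$$\langle m_t,x_t-u\rangle\ge2\alpha r\Delta^q-14\sigma_k\ge\frac\lambda2\Delta^2-\varepsilon-14\sigma_k.$$

Therefore

$$f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle-\frac\lambda2\|x_t-u\|^2+\varepsilon+14\sigma_k.\tag{6}$$

This is the step where curvature of the set becomes curvature of the loss.

In an active round we also have $\|g_t\|\le2$, so $\|g_t\|^2/(2a_{t+1})\le2/A_k\le\sigma_k$. In an inactive round, $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle$ and $\|g_t\|\le1$.

It remains to sum $\sigma_k$ over the active rounds. If $t$ is the $j$-th active round and lies in block $k$, then

$$\lambda(\rho+j)\le a_1+\lambda j=a_{t+1}\le2A_k<2\lambda\ell_k.$$

By (3), $\sigma_k\le2\sigma(2\ell_k)\le2\sigma(\rho+j)$, so the sum is at most $2W$. Lemma 3 and (6) now yield

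$$R(T)\le\frac{a_1}2+\frac T{2a_1}+\varepsilon T+31W\le\sqrt T+2\varepsilon T+b+31W.$$

The theorem follows from (5). ∎

### Proof of Theorem 2

Choose $\varepsilon=C_1N^{-\beta'}$ and $a_1=\varepsilon T+b$. Here $b$ is a constant. The cases $\varepsilon>1$ and $b>T$ are handled as before. Since $2q\ge q+2$, the right side of (4) is at most $C\varepsilon^{-1/\beta'}$, so the call limits hold for large $C_1$.

By strong convexity, the left side of Lemma 3 bounds the regret against $u$. Since $a_{t+1}\ge\lambda t$,

$$R(T)\le\frac{\varepsilon T+b}2+W+\frac{1+\log T}{2\lambda}.$$

Applying (5) completes the proof. ∎

### Proof of Theorem 3

Notation introduced in this proof is local to it.

**The terms without $N$.** These are classical (Abernethy et al. 2008). We recall versions with oblivious losses on $\mathcal K=\mathbb B$, which satisfies Assumption 1. Let $\zeta_t$ be the $t$-th coordinate vector with an independent random sign. The losses $\langle\zeta_t,x\rangle$ give expected regret $\sqrt T$.

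For (b), put $z_t=\sum_{j<t}\zeta_j/(2j)$ and $f_t(x)=\frac15\|x-z_t-\zeta_t/2\|^2$. The centers $z_t+\zeta_t/2$ lie in $\mathbb B$, and the mean of the first $t$ of them is $z_{t+1}$. The learner's expected loss is at least $T/20$, while $z_{T+1}$ has loss $\frac1{20}\sum_t(1-1/t)$. The expected regret is thus at least $\frac1{20}\sum_t1/t$.

**Parameters.** For the terms involving $N$, take

$$\text{(a)}\quad n=\lceil N^{\frac{q-2}{2q}}\rceil,\quad M=\lceil8N^{\frac{q+2}{2q}}\rceil,\quad\varepsilon=c_q'N^{-\beta};$$

$$\text{(b)}\quad n=\lceil N^{\frac{2q-4}{3q-2}}\rceil,\quad M=\lceil8N^{\beta'}\rceil,\quad\varepsilon=c_q'N^{-\beta'}.$$

Both $(M+1)n^{1+q/2}$ and $(M+1)^{q/2}$ are $O(N^{(q-1)\beta})$ in case (a) and $O(N^{(q-1)\beta'})$ in case (b). For small $c_q'$ we therefore have

$$Mn\ge8N,\qquad\big(2(M+1)n^{1+q/2}+(M+1)^{q/2}\big)\varepsilon^q\le\varepsilon/8.\tag{7}$$

In case (b) we also have $(M+3)\varepsilon\le1/2$. Note that (7) implies $\varepsilon\sqrt n\le1$ and $\varepsilon\sqrt{M+1}\le1$.

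**The set.** Let $I=(M+1)n$ and $k(i)=\lceil i/n\rceil$. Draw a uniformly random orthonormal family $e_1,\dots,e_I,e_1',\dots,e_{M+1}'$ in $\mathbb R^{d-1}$. Define

$$p_0=0,\qquad p_i=\varepsilon\sqrt n\,e_i+\varepsilon\sum_{j\le k(i)}e_j'\quad(1\le i\le I).$$

For a probability vector $\pi$ on $\{0,\dots,I\}$, write $p(\pi)=\sum_i\pi_ip_i=P(\pi)+P'(\pi)$, where $P$ and $P'$ are the components along the $e_i$ and the $e'_j$. With $\delta=2(\varepsilon\sqrt n)^q$, put

$$U(\pi)=\delta\sum_ii\pi_i+\frac{\|P(\pi)\|^q+\|P'(\pi)\|^q}q,\qquad F(s,\pi,z)=U(\pi)+2\|z\|+\frac{s^2+\|z\|^2}2,$$

$$\mathcal S=\{(s,\,p(\pi)+z):F(s,\pi,z)\le1/2\}\subseteq\mathbb R\times\mathbb R^{d-1}.$$

Let $\mathcal S_i$ be the same set with $\pi$ supported on $\{0,\dots,i\}$. Taking $\pi_0=1$ shows that all these sets contain $\frac15\mathbb B$. They lie in $2\mathbb B$, since $|s|\le1$, $\|z\|\le1/4$ and $\|p(\pi)\|\le\sqrt2$.

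We check uniform convexity. Take two points of one of these sets at distance $\Delta\le4$, with representing triples. One of $s,z,P,P'$ differs between them by at least $\Delta/4$. Clarkson's inequality states that

$$\left\|\tfrac{x+x'}2\right\|^q+\left\|\tfrac{x-x'}2\right\|^q\le\tfrac12\big(\|x\|^q+\|x'\|^q\big).$$

Using it with exponents $q$ and $2$, we get $F\le\frac12-\frac1q(\Delta/8)^q$ at the midpoint triple. Moving $(s,z)$ from there by a distance $\varrho\le1$ raises $F$ by at most $4\varrho$. So the sets are $(8^{-q}/(4q),q)$-uniformly convex, and $\mathcal K=\mathcal S/2$ satisfies Assumption 1. We work with $\mathcal S$ and rescale at the end.

The vectors $e_j$ with $j\le i$ and $e_j'$ with $j\le k(i)$ are *visible at level $i$*. The others are *hidden*. The set $\mathcal S_i$ depends only on the visible vectors. Call $y$ *$i$-generic* if $|\langle y,e\rangle|\le\vartheta\|y\|$ for every $e$ hidden at level $i$, where

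$$\vartheta=\min\left\{\frac\delta{6(M+2)},\ \frac\varepsilon{32(1+\sqrt n)}\right\}.$$

**Lemma 4** *If $i<I$ and $y$ is $i$-generic, then every query $(y_0,y)$ has the same answer on $\mathcal S$ as on $\mathcal S_{i+1}$.*

*Proof.* Assume the query is nonzero, and let $(s,\pi,z)$ represent its answer on $\mathcal S_{i+1}$. By Slater's condition, the constraint $F\le1/2$ has a Lagrange multiplier $\kappa$. It is positive, since otherwise the Lagrangian is unbounded in $(s,z)$.

Optimality in $z$ gives $\|y\|/\kappa\le2+\|z\|\le3$. Also, $\pi$ maximizes the concave function $G(\pi)=\langle y,p(\pi)\rangle/\kappa-U(\pi)$ over the simplex on $\{0,\dots,i+1\}$.

For $j>i+1$, the vector $p_j-p_{i+1}$ is a combination of at most $M+2$ hidden vectors, with coefficients of size at most $1$. It is orthogonal to $P'(\pi)$. Moreover, $\langle P(\pi),p_j\rangle=0$ and $\|P(\pi)\|^{q-2}\langle P(\pi),p_{i+1}\rangle\le\delta/2$. Hence

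$$\partial_jG(\pi)-\partial_{i+1}G(\pi)\le3(M+2)\vartheta-\delta+\delta/2\le0.$$

So $\pi$ maximizes $G$ over the full simplex. The same triple and multiplier then satisfy the optimality conditions for $\mathcal S$, on which the maximizer is unique. ∎

**The losses.** Let $i_t=\lceil tMn/T\rceil$ and $k_t=k(i_t)\le M$. Define

$$g_t=e'_{k_t}-\frac1{\sqrt n}\sum_{j\le i_t,\ k(j)=k_t}e_j,\qquad f_t(s,x)=1+s-\langle g_t,x\rangle.$$

In case (b), add $\frac12\|(1+s,x)\|^2$. The loss $f_t$ depends only on vectors visible at level $i_t$.

For the comparator, take $\pi$ uniform on $\{j:k(j)=M+1\}$, $z=0$ and $s=-1+\varepsilon/4$. Then $\|P(\pi)\|=\varepsilon$ and $\|P'(\pi)\|=\varepsilon\sqrt{M+1}$. By (7), $U(\pi)\le\varepsilon/8\le(1-s^2)/2$, so this point lies in $\mathcal S$. Its affine loss is $-3\varepsilon/4$, and its quadratic term is at most $(M+3)\varepsilon^2/2\le\varepsilon/4$. Its loss is thus at most $-\varepsilon/2$ in every round.

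Every feasible triple satisfies $2\|z\|\le(1-s^2)/2\le1+s$. Since $\|g_t\|\le2$ and $\langle g_t,p_j\rangle\le\varepsilon$ for all $j$,

$$f_t\ge-\varepsilon\quad\text{on }\mathcal S.\tag{8}$$

The vector $\bar g_t=e'_{k_t}-e'_{k_t+1}-n^{-1/2}\sum_{k(j)=k_t}e_j$ has norm $\sqrt3$ and is orthogonal to every $p_j$. Hence $\langle\bar g_t,x\rangle\le1+s$ on $\mathcal S$. The difference $\bar g_t-g_t$ involves only vectors hidden at level $i_t$. So if $(s,x)\in\mathcal S$ and $x$ is $i_t$-generic,

$$f_t(s,x)\ge\langle\bar g_t-g_t,x\rangle\ge-2(1+\sqrt n)\vartheta\ge-\varepsilon/16.\tag{9}$$

**The interaction.** Consider an auxiliary game with a level $i$ that starts at $0$. Each call raises the level to $\min\{i+1,I\}$ and is answered on the set of the new level. After decision $t$, the loss $f_t$ is revealed and the level becomes $\max\{i,i_t\}$. On histories that cannot occur in a real game, extend the learner arbitrarily within its budget.

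At any step of this game, the event that the level equals $i$, and the history on that event, depend only on the learner's seed and the vectors visible at level $i$. Conditionally on these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-I-M-2$. By Markov's inequality and a union bound, the $\mathbb R^{d-1}$-components of all queries and decisions are generic at the level where they are chosen, except with probability at most

$$\frac{(N+T)(I+M+1)}{\vartheta^2(d-I-M-2)}.$$

For large $d$ this is at most $1/16$. Outside the exceptional event, Lemma 4 shows by induction that the auxiliary game coincides with the real game on $\mathcal S$.

Say that round $t$ is *ahead* if the level exceeds $i_t$ when decision $t$ is made. Earlier losses raised the level to at most $i_{t-1}$, so each level $l\in\{i_{t-1}+1,\dots,i_t+1\}$ was then entered through a call. The intervals $(l-2,l-1]$ for these levels cover $((t-1)Mn/T,\ tMn/T]$. The latter intervals are disjoint for different $t$, and at most $N$ levels are entered through calls. So at most $NT/(Mn)\le T/8$ rounds are ahead.

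Apply (8) to these rounds and on the exceptional event, and (9) otherwise. The learner's expected loss is at least $-(\frac18+\frac1{16}+\frac1{16})\varepsilon T$. Its expected regret is therefore at least $\varepsilon T/4$, and some fixed orthonormal family attains this bound.

Finally, use the losses $f_t(2\,\cdot)/10$ on $\mathcal K=\mathcal S/2$. They are $1$-Lipschitz. They are linear up to a constant in case (a), and $\frac25$-strongly convex in case (b). The expected regret is at least $\varepsilon T/40$. ∎

### Proof of Lemma 1

Let $y_t^*$ minimize $J_t$, and put

$$x_t^*=\frac{\theta_t-y_t^*}{a_t}=\nabla H(y_t^*),\qquad s_t=\sigma(\ell(y_t^*)).$$

The gauge $\gamma(x)=\inf\{z>0:x\in z\mathcal K\}$ is $(1/r)$-Lipschitz, and $\gamma(x_t^*)=1-s_t$. Thus $\|x_t-x_t^*\|\le rs_t$ implies $x_t\in\mathcal K$.

Let $\mathcal D(y,y')=H(y)-H(y')-\langle\nabla H(y'),y-y'\rangle$. The dual gap is

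$$E_t(y):=J_t(y)-J_t(y_t^*)=\mathcal D(y,y_t^*)+\frac{\|y-y_t^*\|^2}{2a_t},$$

and direct substitution gives

$$\mathcal D(y,y_t^*)=\int_{\ell(y_t^*)}^{\ell(y)}(s_t-\sigma(z))\,dz+(1-s_t)\big(h(y)-\langle y,v(y_t^*)\rangle\big).\tag{10}$$

Both terms in (10) are nonnegative. Write $\xi_t(y)=\sqrt{2E_t(y)/a_t}$. Then $\|y-y_t^*\|\le a_t\xi_t(y)$, and so $\|x_t-x_t^*\|\le\xi_t(y_t)$.

We need two auxiliary lemmas. The first says that the dual problem moves slowly.

**Lemma 5** *Let $j\le t$, and suppose that all decisions before round $t$ are feasible. With $\Delta=4(t-j)$, for all $y$,*

$$\|y_t^*-y_j^*\|\le\Delta,\qquad\|x_t^*-x_j^*\|\le\Delta/a_j,\qquad\xi_t(y)\le\xi_j(y)+2\Delta/a_j.$$

*Proof.* For $i<t$, the identity $a_ix_i^*+y_i^*=\theta_i$ gives

$$a_{i+1}(x_{i+1}^*-x_i^*)+(y_{i+1}^*-y_i^*)=-g_i+\mu_i(x_i-x_i^*).$$

The right side has norm at most $4$. The two terms on the left have a nonnegative inner product, because $\nabla H$ is monotone. So each has norm at most $4$, and summing gives the first two claims.

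The three-point identity and monotonicity give

$$\mathcal D(y,y_t^*)\le\mathcal D(y,y_j^*)+\|x_t^*-x_j^*\|\big(\|y_t^*-y_j^*\|+\|y-y_j^*\|\big).$$

With $e=a_j\xi_j(y)\ge\|y-y_j^*\|$, it follows that

$$2a_jE_t(y)\le e^2+4e\Delta+3\Delta^2\le(e+2\Delta)^2.$$

Since $a_t\ge a_j$, this proves the third claim. ∎

The second is the known rate of the fast gradient method under Hölder smoothness (Devolder, Glineur, and Nesterov 2014). We include the argument in order to specify the method.

**Lemma 6** *Let $\Psi$ be convex with minimizer $y^*$, and suppose that $\|\nabla\Psi(y)-\nabla\Psi(y')\|\le\Lambda\|y-y'\|^\nu+\eta\|y-y'\|$ for all $y,y'$. Given $w$ and $R>0$ with $\|w-y^*\|\le R$, one can use $n$ gradients to compute $u_n$ with*

$$\Psi(u_n)-\Psi(y^*)\le5\Lambda R^{1+\nu}n^{-(1+3\nu)/2}+2\eta R^2n^{-2}.$$

*Proof.* Put $\varrho=Rn^{-3/2}$, $L=2\Lambda\varrho^{\nu-1}+\eta$ and $\delta=\Lambda\varrho^{1+\nu}$. Since $z^{1+\nu}\le\varrho^{1+\nu}+\varrho^{\nu-1}z^2$ for $z\ge0$,

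$$\Psi(y')\le\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+\tfrac L2\|y'-y\|^2+\delta.$$

Starting at $u_0=z_0=w$, iterate

$$p_j=\frac{(j-1)u_{j-1}+2z_{j-1}}{j+1},\qquad z_j=z_{j-1}-\frac{j\nabla\Psi(p_j)}{2L},\qquad u_j=\frac{(j-1)u_{j-1}+2z_j}{j+1}.$$

Let $S_j=j(j+1)/(4L)$. Apply the upper bound at $(y,y')=(p_j,u_j)$, and convexity at $p_j$. They show that $S_j(\Psi(u_j)-\Psi(y^*))+\frac12\|z_j-y^*\|^2$ increases by at most $S_j\delta$ in step $j$. The final error is thus at most $2LR^2/n^2+n\delta$, which is the stated bound. ∎

**The induction.** Write $\sigma_k^*=s_{t_k}$ and $\ell_k^*=\ell(y_{t_k}^*)$. We show that at the start of each block $k$, all earlier decisions are feasible and

- (i) $\sigma_k/\sigma_k^*\in[1/4,4]$;
- (ii) $\xi_{t_k}(y_{t_k})\le\xi_{t_k}(w_k)\le66c\sigma_k^*$;
- (iii) $h(w_k)-\langle w_k,x_{t_k}^*\rangle\le3\sigma_k\ell_k$;
- (iv) $\lambda\ell_k^*\le64A_k$.

These hold for $k=1$, because $y_1=w_1=y_1^*=0$ and $\rho\le a_1$. Assume that they hold for $k$.

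By (i) and (3), $\ell_k/\ell_k^*\in[1/16,16]$. Hence $\lambda\ell_k\le1024A_k$, and $c\sigma_kA_k\ge cbA_k/\ell_k\ge1$. In particular, the block is nonempty. Lemma 5 gives $\ell_k^*\le\rho+4T\le5T$, so $\ell_k\le80T$.

*Feasibility within the block.* We have $B_k/A_k\le4c\sigma_k^*$. Let $t_k\le t\le t_{k+1}$, and suppose that the decisions before round $t$ are feasible. Lemma 5 and the Lipschitz property of $\gamma$ give

$$\|x_t^*-x_{t_k}^*\|\le16c\sigma_k^*,\qquad|s_t-\sigma_k^*|\le\sigma_k^*/2,\qquad\xi_t(\cdot)\le\xi_{t_k}(\cdot)+32c\sigma_k^*.\tag{11}$$

For $t<t_{k+1}$, combining this with (ii) yields

$$\|x_t-x_t^*\|\le98c\sigma_k^*\le r\sigma_k^*/2\le rs_t.\tag{12}$$

So $x_t\in\mathcal K$, and by induction on $t$ the whole block is feasible. Since $\|w_k\|\le\ell_k/r$, it follows from (iii), (11) and (12) that

$$h(w_k)-\langle w_k,x_t\rangle\le3\sigma_k\ell_k+114c\sigma_k^*\ell_k/r\le6\sigma_k\ell_k.$$

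If block $k$ contains round $T$, the induction is complete. Otherwise we must establish (i)–(iv) for $k+1$.

*Accuracy of $w_{k+1}$.* By (3), $1-\sigma(\rho+z)\le z/(\rho+z)$. Hence $\omega_k(z)=1-\sigma(\rho+z)$ whenever $\rho+z\ge\ell_k/16$. The difference $J_{t_k}-\widetilde J_k$ is therefore a nondecreasing function of $h(y)$, and it is constant once $\ell(y)\ge\ell_k/16$. So it is maximal at $y_{t_k}^*$, and

$$0\le E_{t_k}(y)\le\widetilde J_k(y)-\widetilde J_k(y_{t_k}^*)\qquad\text{for all }y.\tag{13}$$

The function $\omega_k$ is concave and nondecreasing, with $0\le\omega_k(z)\le\min\{1,16z/\ell_k\}$. Thus $\widetilde J_k$ is convex, and $|\omega_k(z)-\omega_k(z')|\le(16|z-z'|/\ell_k)^\nu$. Consequently

$$\|\omega_k(h(y))v(y)-\omega_k(h(y'))v(y')\|\le\left(\frac{16\|y-y'\|}{\ell_k}\right)^\nu+\left(\frac{16\|y\|}{\ell_k}\right)^\nu\|v(y)-v(y')\|.$$

The distance $\|w_k-y_{t_k}^*\|$ is at most $66c\sigma_k^*A_k$ by (ii). It is also at most $(\ell_k+\ell_k^*)/r$. Put $Q_k=\min\{\sigma_kA_k,\ell_k\}$. In view of (2), Lemma 6 applies to $\widetilde J_k$ with

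$$\Lambda=\big(1+(2\alpha)^{-\nu}\big)(16/\ell_k)^\nu,\qquad\eta=1/A_k,\qquad R=17Q_k/r.\tag{14}$$

Together with (13), it gives

$$\frac{E_{t_k}(w_{k+1})}{\sigma_kQ_k}\le C\left(\frac{A_k}{\ell_k\sigma_k^{q-2}\,n_k^{(q+2)/2}}\right)^\nu+\frac C{n_k^2},$$

where $C$ does not depend on $C_0$. For large $C_0$, the right side is at most $c^2/128$. Then

$$E_{t_k}(w_{k+1})\le\frac{c^2}2\sigma_k^*\min\{\sigma_k^*A_k,\ \ell_k^*\}.\tag{15}$$

*Restoring (i).* Suppose that $\ell_{k+1}/\ell_k^*\notin[1/2,2]$. By (3), the integral in (10) at $t=t_k$ and $y=w_{k+1}$ is then at least

$$\sigma_k^*\ell_k^*\min\left\{\int_1^2(1-z^{-1/2})\,dz,\ \int_{1/2}^1(z^{-1/2}-1)\,dz\right\}>0.08\,\sigma_k^*\ell_k^*.$$

This contradicts (15). So both $\ell_{k+1}/\ell_k^*$ and $\sigma_{k+1}/\sigma_k^*$ lie in $[1/2,2]$. By (11), $\sigma_{k+1}^*/\sigma_k^*$ lies there too, which gives (i).

*Restoring (ii).* By (15), $\xi_{t_k}(w_{k+1})\le c\sigma_k^*$. By (11), $\xi_{t_{k+1}}(w_{k+1})\le33c\sigma_k^*\le66c\sigma_{k+1}^*$. Line 10 gives the other inequality in (ii).

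*Restoring (iii).* By (10),

$$h(w_{k+1})-\langle w_{k+1},x_{t_k}^*\rangle\le\sigma_k^*h(w_{k+1})+E_{t_k}(w_{k+1}).$$

Using (11) and (15), we obtain

$$h(w_{k+1})-\langle w_{k+1},x_{t_{k+1}}^*\rangle\le(1+c^2+16c/r)\,\sigma_k^*\ell_{k+1}\le3\sigma_{k+1}\ell_{k+1}.$$

*Restoring (iv).* If $\mu_t=\lambda$ in block $k$, then $A_{k+1}=A_k+\lambda B_k$, while $\ell_{k+1}^*\le\ell_k^*+4B_k$ by Lemma 5. So (iv) is preserved. Otherwise $\lambda\ell_k\le A_k$, and (3) and (11) give $\ell_{k+1}^*\le4\ell_k^*\le64\ell_k$. So (iv) holds again.

This completes the induction. All $T$ decisions are feasible, so Lemma 5 also gives $\ell(y_{T+1}^*)\le\rho+4T\le5T$. ∎

### Proof of Lemma 2

Because the calls are spread evenly, it suffices to show that $(n_k+1)/B_k\le N/T$ for every block. By Lemma 1, $B_k\ge c\sigma_kA_k/2$. Hence

$$\frac{n_k+1}{B_k}\le\frac C{\sigma_kA_k}+\frac C{(\sigma_k^{3q-2}A_k^q\ell_k^2)^{1/(q+2)}}.$$

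We have $\sigma_k\ge\varepsilon(T/\ell_k)^\tau$ and $A_k\ge\max\{\varepsilon T,\lambda\ell_k/1024\}$. For the first term, these give

$$\sigma_kA_k\ge\varepsilon\left(\frac T{\ell_k}\right)^\tau(\varepsilon T)^{1-\tau}\left(\frac{\lambda\ell_k}{1024}\right)^\tau\ge\frac T{1024}(\varepsilon^{3q-2}\lambda^{q+2})^{1/(2q)}.$$

For the second term, they give

$$\sigma_k^{3q-2}A_k^q\ell_k^2\ge1024^{-q}\,\varepsilon^{3q-2}\lambda^q\,T^{q+2}\left(\frac T{\ell_k}\right)^{\tau(3q-2)-(q+2)}.$$

The last exponent is nonnegative and $\ell_k\le80T$, so the last factor is bounded below by a constant. The claim now follows from (4). ∎

## Conclusion and Future Work

For every order $q>2$ and the parameter range of Theorem 3, we determined the dimension-free tradeoff between regret and linear optimization up to constant factors, for convex and for strongly convex losses. For convex losses, one call per round matches the regret rate of projection exactly when $q\le4$.

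Three points remain open. At $q=2$, our bounds leave a factor $\log N$ in the budget term. We have not optimized the dependence on $\alpha$ and $r$, which can themselves vary with the dimension for particular sets such as $\ell_p$ balls. Finally, our learner must know the geometric constants, whereas the algorithms of Wan and Zhang (2021) do not need the curvature of the set. We do not know whether the same rates are attainable without this knowledge.
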